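\documentclass[3p,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,array}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\statement}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\medskip}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\begin{frontmatter}
\title{\textbf{Convex Hulls of Polynomial Curves: A Short Proof of the Volume Formula, and Exact Minimum Simplexes up to Degree Three}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof, valid for every $n$, of the formula for the volume of the convex hull of an $n^{\text{th}}$-degree polynomial curve in $\R^n$. The formula is Theorem~1 in the work of Tordesillas and How on the MINVO basis, where it is deduced from a theorem of Karlin and Shapley. We prove it from scratch by showing that each slice of the convex hull of the moment curve comes from the hull in one dimension less, through two dilations and a volume-preserving map. That map goes back to Wall, and we derive the properties needed from a partial fraction expansion. No principal representations, Selberg integrals, Hankel determinants, or continued fractions are used. For $n=1,2,3$, we also replace the numerical certificates of global optimality of the MINVO basis with exact proofs that can be checked by hand. For $n=3$, the optimal determinant is $\omega^3(1-\omega)(1+\omega)^2$, where $\omega=(1+\sqrt{73})/12$. Optimality for $n\ge4$ is not addressed.
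\end{abstract}
\end{frontmatter}

\section{Introduction}

Intersection tests and trajectory planners often replace a polynomial curve with a simplex that contains it, and a smaller simplex makes them less conservative. Tordesillas and How~\cite{minvo} showed that one polynomial basis, which they call MINVO, yields both the smallest simplex around a given $n^{\text{th}}$-degree curve in $\R^n$ and the curve with the largest convex hull inside a given simplex. They link the two problems through their Theorem~1, a formula for the volume of the convex hull.

Two steps of that work cannot be checked from its text alone. The proof of Theorem~1 is an affine change of variables followed by a citation of~\cite[Theorem~15.2]{ks}, which contains all the difficulty. Global optimality of the bases found for $n=1,2,3$ is certified by numerical solvers, up to a tolerance. This paper gives elementary arguments for both steps. Its contributions are:
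\begin{itemize}
\item A self-contained proof of Theorem~1 of~\cite{minvo} for \textbf{every} $n$, including its constant. This is the main result. The whole proof is \ref{app:volume}, and it relies on nothing beyond calculus.
\item An \textbf{exact} proof, for $n=1,2,3$, that explicit bases are globally optimal among all nonnegative polynomial partitions of unity of degree at most $n$. The only result quoted is the Markov--Luk\'acs description of nonnegative polynomials, in degree at most three.
\end{itemize}

\section{Related work}\label{sec:related}

Karlin and Shapley~\cite{ks} computed the volume of the convex hull of the moment curve by parametrizing it with principal representations and evaluating a Selberg integral (see also~\cite{os}). Other works triangulate inscribed cyclic polytopes and pass to the limit~\cite{dr,alm}. This covers many more curves, but it leaves an $n$-fold integral to evaluate.

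The simplest earlier proof known to us uses the canonical moments of Skibinsky~\cite{skibinsky}, as in Chang, Kemperman, and Studden~\cite{cks}. These coordinates map the interior of the hull onto a cube, and their Jacobian is triangular. The work lies in Skibinsky's formula for its diagonal entries. The standard derivation expresses the extreme values of each moment through Hankel determinants, and then applies a quadratic identity between these determinants (see \cite[Section~1.4]{ds} and \cite[Section~3.1]{lp}).

The closest earlier idea is due to Wall~\cite{wall40}, who characterized moment sequences on $[0,1]$ by continued fractions. His second proof~\cite{wall44} uses Schur's algorithm and the Herglotz--Riesz representation. Sokal~\cite{sokal} gave a proof based on Stieltjes' theorem, and Seall and Wetzel~\cite{sw} related Wall's parameters to the geometry of~\cite{ks}. The involution in our Lemma~1 is the one in Wall's continued fraction identity, and it also appears as a duality of random walks in~\cite{dps}. We prove it by the classical interlacing argument. Our Lemma~2 amounts to one step of the Schur--Wall algorithm, and the slice volumes it gives are implicit in~\cite{cks}. What we add is the observation that this one step, applied to finite sums, gives the volume without any of the surrounding theory.

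Regarding minimum simplexes, Herron~\cite{herron} studied quadratic and cubic bases of a prescribed form. As reported in~\cite{minvo}, he found a global optimum within that form for $n=2$ and a local one for $n=3$. The unrestricted problem was treated in~\cite{minvo} by branch and bound. The bases of Theorem~3 are therefore not new, and our contribution there is the proof. Our Lemma~3 is a version of the known passage from enclosing simplexes to simplexes inscribed in a polar body (see, e.g.,~\cite{gmp}).

\section{Preliminaries}

\subsection{Notation and Definitions}

Throughout, $n\ge1$. Table~\ref{tab:notation} lists the notation, which mostly agrees with~\cite{minvo}.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline\hline
$|\cdot|$, $\det$ & Absolute value, determinant\\ \hline
$\bs t$, $\bs e$, $\bs 1$ & $[t^n\ \cdots\ t\ \ 1]^T$, $[0\ \cdots\ 0\ \ 1]^T$, and $[1\ \cdots\ 1]^T$\\ \hline
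$\bs P_{:,0:n-1}$ & The first $n$ columns of $\bs P$\\ \hline
$M_n$ & $\conv\{(t,t^2,\dots,t^n): 0\le t\le1\}$\\ \hline
$\Delta(r_0,\dots,r_n)$ & $|\det|$ of the coefficient matrix of polynomials $r_0,\dots,r_n$ of degree $\le n$\\ \hline
\end{tabular}
\end{table}

\statement{\textbf{$n^{\text{th}}$-degree polynomial curve:} A set $P=\{\bs p(t):t\in[-1,1]\}$, where $\bs p(t)=\bs P\bs t$ and $\bs P\in\R^{n\times(n+1)}$, that lies in no affine hyperplane. Equivalently, $\det\bs P_{:,0:n-1}\ne0$. These curves form the set $\mathcal P^n$.}

\statement{\textbf{$n$-simplex:} The convex hull $S$ of the affinely independent columns of a matrix $\bs V\in\R^{n\times(n+1)}$. These simplexes form the set $\mathcal S^n$.}

\subsection{Volume of the Convex Hull}

\statement{\textbf{Theorem 1} (\cite{ks,minvo})\textbf{:} For every $n\ge1$ and every $P\in\mathcal P^n$,
\[
\vol(\conv(P))=\frac{|\det\bs P_{:,0:n-1}|}{n!}\,C_n,\qquad
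C_n:=2^{\frac{n(n+1)}2}\prod_{0\le i<j\le n}\frac{j-i}{j+i}\,.
\]
\textbf{Proof:} See \ref{app:volume}.\done}

The proof rests on one identity. For $n\ge2$, there is a volume-preserving bijection $T$ of $\R^{n-1}$ such that
\begin{equation}\label{eq:slice}
\{\bs y\in\R^{n-1}:(a,\bs y)\in M_n\}=a\,T\big((1-a)M_{n-1}\big)\qquad(0<a<1).
\end{equation}
Integrating over $a$ then expresses $\vol(M_n)$ in terms of $\vol(M_{n-1})$. For example, when $n=2$ the map is $T(y)=1-y$, and Eq.~\ref{eq:slice} gives the segment $[a^2,a]$ between the parabola and its chord.

\section{Problems and Equivalent Formulation}

The following three problems are posed in~\cite{minvo}.

\statement{\textbf{Problem 1:} For a fixed $P\in\mathcal P^n$, minimize $\vol(S)$ over the $S\in\mathcal S^n$ with $P\subset S$.

\smallskip
\textbf{Problem 2:} For a fixed $S\in\mathcal S^n$, maximize $\vol(\conv(P))$ over the $P\in\mathcal P^n$ with $P\subset S$.

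\smallskip
\textbf{Problem 3:} Maximize $|\det\bs A|$ over the $\bs A\in\R^{(n+1)\times(n+1)}$ with $\bs A^T\bs1=\bs e$ and $\bs A\bs t\ge\bs0$ on $[-1,1]$.}

Let $\lambda_0,\dots,\lambda_n$ be the entries of $\bs A\bs t$. Problem~3 then maximizes $\Delta(\lambda_0,\dots,\lambda_n)$ over polynomials of degree at most $n$ that are nonnegative on $[-1,1]$ and sum to $1$. Its feasible set is compact and contains the Bernstein basis, so a maximizer exists and is invertible. For completeness, we include the reduction of~\cite{minvo}, with the same argument in condensed form.

\statement{\textbf{Theorem 2} (\cite{minvo})\textbf{:} Let $\bs A^*$ solve Problem~3. Then $\bs V=\bs P(\bs A^*)^{-1}$ solves Problem~1 for every $P\in\mathcal P^n$, and $\bs P=\bs V\bs A^*$ solves Problem~2 for every $S\in\mathcal S^n$.}

\noindent\textbf{Proof:} Consider the relation
\[
\begin{bmatrix}\bs P\\ \bs e^T\end{bmatrix}=\begin{bmatrix}\bs V\\ \bs 1^T\end{bmatrix}\bs A\,.
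\]
Once either $\bs P$ or $\bs V$ is fixed, it matches the choices of the other one bijectively with the invertible matrices $\bs A$ that satisfy $\bs A^T\bs1=\bs e$. The barycentric coordinates of $\bs p(t)$ are $\bs A\bs t$, so $P\subset S$ exactly when $\bs A$ is feasible. Taking determinants and using Theorem~1 gives $\vol(\conv(P))=C_n\,|\det\bs A|\,\vol(S)$, and both claims follow.\done

\section{Results for $n=1,2,3$}

\statement{\textbf{Theorem 3:} The following bases are global maximizers of Problem~3.
\begin{itemize}
\item For $n=1$: $\frac12(1\pm t)$, with value $\frac12$.
\item For $n=2$: $\frac18(\sqrt3\,t\pm1)^2$ and $\frac34(1-t^2)$, with value $\frac{3\sqrt3}{16}$.
\item For $n=3$: $\lambda_0(t)$, $\lambda_2(-t)$, $\lambda_2(t)$, and $\lambda_0(-t)$, with value $\omega^3(1-\omega)(1+\omega)^2$. Here
\[
\lambda_0(t)=\tfrac12(1-t)\big(t\cos\beta+(1+t)\cos\gamma\big)^2,\qquad
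\lambda_2(t)=\tfrac12(1-t)\big(t\sin\beta+(1+t)\sin\gamma\big)^2,
\]
\[
\omega=\frac{1+\sqrt{73}}{12},\qquad \beta=\frac{\pi-3\arccos\omega}4,\qquad \gamma=\frac{\pi+5\arccos\omega}4\,.
\]
\end{itemize}
\textbf{Proof:} See \ref{app:opt}.\done}

In decimals, $\lambda_0\approx0.4302\,(1-t)(t-0.03088)^2$ and $\lambda_2\approx0.8349\,(1-t)(t+0.7735)^2$, and the value is $\approx0.33188$. These agree with the numbers tabulated in~\cite{minvo}. The cubic Bernstein and uniform B-Spline bases on $[-1,1]$ have values $9/64$ and $1/768$, which recovers the volume ratios $\approx2.36$ and $\approx254.9$ reported there.

\section{Final Remarks}

Table~\ref{tab:compare} compares what the different proofs of the volume formula have to establish. The saving over canonical moments comes from the direction of the slicing. That proof fixes $n-1$ coordinates and finds the range of the last one, which requires a description of the boundary of $M_n$. We fix only the first coordinate and identify the whole slice, so boundary and interior points never have to be distinguished.

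\begin{table}[ht]
\centering
\caption{Ingredients needed to compute $\vol(M_n)$.}\label{tab:compare}
\begin{tabular}{|l|p{0.62\linewidth}|}
\hline
\textbf{Proof} & \textbf{Ingredients}\\ \hline\hline
Karlin--Shapley \cite{ks} & Existence and uniqueness of principal representations, their Jacobian for each parity of $n$, Selberg's integral\\ \hline
Cyclic polytopes \cite{dr,alm} & Gale's evenness criterion, a limit of triangulations, an $n$-fold Vandermonde integral\\ \hline
Canonical moments \cite{cks,ds} & Hankel formulas for the extreme moments, a quadratic determinant identity, a triangular Jacobian, the beta integral\\ \hline
This paper & Signs of the residues of a rational function, a triangular Jacobian equal to $\pm1$, the beta integral\\ \hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}

The volume formula follows, for every $n$, from the slice identity in Eq.~\ref{eq:slice}. For $n\le3$, global optimality of the MINVO basis can be proven without numerical computation. The findings of~\cite{minvo} for $n\ge4$, including numerical local optimality for $n=4$, are neither used nor reproved here. Two questions remain:
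\begin{itemize}
\item Can Lemma~3 certify the quartic basis of~\cite{minvo}?
\item Does Problem~3 have, for every $n$, a maximizer that is symmetric under $t\mapsto-t$?
\end{itemize}

\appendix

\section{Proof of the Volume Formula}\label{app:volume}

Let $\G$ be the set of finite convex combinations
\[
G(x)=\sum_i\frac{w_i}{x-t_i}=\frac1x+\frac{c_1}{x^2}+\frac{c_2}{x^3}+\cdots,
\]
where the $t_i\in[0,1]$ are distinct, $w_i>0$, and $\sum_iw_i=1$. Since $c_j=\sum_iw_it_i^j$, the vectors $\bs c_d(G):=(c_1,\dots,c_d)$ with $G\in\G$ are exactly the points of $M_d$. Define
\[
G^*(x):=\frac1{x(x-1)G(x)}\,,\qquad\text{so that } G^{**}=G.
\]

\statement{\textbf{Lemma 1:} If $G\in\G$, then $G^*\in\G$. The residue of $G^*$ at $0$ is zero if $G$ has a pole at $0$, and is $-1/G(0)>0$ otherwise. For each $d\ge1$, there is a volume-preserving bijection $T$ of $\R^d$ such that $\bs c_d(G^*)=T(\bs c_d(G))$ for all $G\in\G$.}

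\noindent\textbf{Proof:} If $G$ has $r$ poles, its numerator has degree $r-1$. Between consecutive poles, $G'<0$ and $G$ falls from $+\infty$ to $-\infty$. So the zeros of $G$ are $r-1$ simple zeros $s\in(0,1)$, and at each of them $G^*$ has a simple pole with residue $1/\big(s(s-1)G'(s)\big)>0$.

The only other possible poles of $G^*$ are $0$ and $1$. Each is cancelled if $G$ has a pole there. Otherwise it is simple, with residue $-1/G(0)>0$ or $1/G(1)>0$, respectively. As $xG^*(x)\to1$ at infinity, $G^*$ is the sum of its partial fractions and its residues sum to $1$. Hence $G^*\in\G$.

With $z=1/x$, the definition of $G^*$ reads $(1+c_1z+\cdots)(1+c_1^*z+\cdots)=1/(1-z)$. Comparing coefficients shows, inductively, that $c_j^*$ equals $-c_j$ plus a fixed polynomial in $c_1,\dots,c_{j-1}$. These formulas define a triangular bijection $T$ of $\R^d$ with Jacobian $(-1)^d$.\done

\statement{\textbf{Lemma 2:} Eq.~\ref{eq:slice} holds for all $n\ge2$, with $T$ given by Lemma~1 for $d=n-1$.}

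\noindent\textbf{Proof:} If $G\in\G$ has $c_1=a$, then
\[
E:=\frac{xG-1}a=\sum_i\frac{w_it_i/a}{x-t_i}
\]
lies in $\G$, has no pole at $0$, and satisfies $\bs c_n(G)=\big(a,\ a\,\bs c_{n-1}(E)\big)$.

Conversely, take any $E\in\G$ with no pole at $0$. The function $G=(1+aE)/x=1/x+a/x^2+\cdots$ has only simple poles, with positive residues at the poles of $E$ and residue $1+aE(0)$ at $0$. So it lies in $\G$ exactly when $-1/E(0)\ge a$.

By Lemma~1, the functions $E\in\G$ that occur are therefore exactly those for which $E^*$ has residue at least $a$ at $0$. These are the functions
\[
E=\Big(\frac ax+(1-a)H\Big)^*,\qquad H\in\G.
\]
For them, $\bs c_{n-1}(E)=T\big((1-a)\,\bs c_{n-1}(H)\big)$, and $\bs c_{n-1}(H)$ ranges over $M_{n-1}$.\done

\medskip
\noindent\textbf{Proof of Theorem 1:} By Lemma~2 and Fubini's theorem, $\vol(M_n)$ equals $\vol(M_{n-1})$ times
\[
\int_0^1a^{n-1}(1-a)^{n-1}\,da=\frac{((n-1)!)^2}{(2n-1)!}=\frac1n\prod_{0\le i<n}\frac{n-i}{n+i}\,.
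\]
Since $M_1=[0,1]$, it follows that $\vol(M_n)=\frac1{n!}\prod_{0\le i<j\le n}\frac{j-i}{j+i}$.

The substitution $t=2\tau-1$ makes $(t,\dots,t^n)$ an affine function of $(\tau,\dots,\tau^n)$, whose linear part is triangular with diagonal $2,4,\dots,2^n$. Hence $\conv(P)$ is the image of $M_n$ under an affine map that multiplies volumes by $2^{n(n+1)/2}\,|\det\bs P_{:,0:n-1}|$.\done

\section{Proof of Global Optimality (for $n\le3$)}\label{app:opt}

In this appendix, polynomials have degree at most $n$, and \emph{nonnegative} refers to $[-1,1]$. By the Markov--Luk\'acs theorem~\cite[Theorem~1.21.1]{szego}, every nonnegative polynomial is a nonnegative combination of the following ones, where $\ell$ ranges over the polynomials of degree at most $1$:
\[
1\pm t\quad(n=1),\qquad\quad \ell^2\ \text{and}\ 1-t^2\quad(n=2),\qquad\quad(1\pm t)\,\ell^2\quad(n=3).
\]

\statement{\textbf{Lemma 3:} Let $\mathcal R$ be a set of nonnegative polynomials whose nonnegative combinations give all nonnegative polynomials, and let $L$ be a linear functional equal to $1$ on $\mathcal R$. Suppose that $(r_0,\dots,r_n)$ maximizes $\Delta$ over $\mathcal R^{n+1}$, and that $\sum_ir_i$ is a constant $\sigma>0$. Then $(r_0/\sigma,\dots,r_n/\sigma)$ solves Problem~3.}

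\noindent\textbf{Proof:} Let $(\lambda_0,\dots,\lambda_n)$ be feasible. Each $\lambda_i$ is a nonnegative combination of elements of $\mathcal R$, with coefficients summing to $L(\lambda_i)$. Also $\sum_iL(\lambda_i)=L(1)=(n+1)/\sigma$. Multilinearity of the determinant and the AM--GM inequality give
\[
\Delta(\lambda_0,\dots,\lambda_n)\le\Delta(r_0,\dots,r_n)\prod_iL(\lambda_i)\le\Delta(r_0,\dots,r_n)\,\sigma^{-(n+1)}.
\]
The right side is the value of the feasible tuple $(r_i/\sigma)_i$.\done

\medskip
For $n=1$, Theorem~3 follows by taking $\mathcal R=\{1\pm t\}$ and $L(r)=r(0)$.

For the other two cases, given pairs $(u_i,v_i)\in\R^2$, put $d_{ij}=u_iv_j-u_jv_i$ and $s_{ij}=u_iv_j+u_jv_i$. By Vandermonde's formula, the three rows $(u_i^2,2u_iv_i,v_i^2)$, $i=1,2,3$, have determinant $\pm2d_{12}d_{13}d_{23}$. If $(u_i,v_i)=(\kappa\cos\alpha_i,\sin\alpha_i)$, and we set $\theta=\alpha_2-\alpha_1$ and $\varphi=\alpha_2+\alpha_1$, then
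\begin{equation}\label{eq:trig}
d_{12}=\kappa\sin\theta,\qquad s_{12}=\kappa\sin\varphi,\qquad 2u_1u_2=\kappa^2(\cos\theta+\cos\varphi),\qquad 2v_1v_2=\cos\theta-\cos\varphi.
\end{equation}

\subsection*{Case $n=2$}

Let $\kappa=3/\sqrt5$. Let $\mathcal R$ consist of $r=\frac94(1-t^2)$ and the squares $(ut+v)^2$ with $(u,v)=(\kappa\cos\alpha,\sin\alpha)$. The functional with $L(1)=1$, $L(t)=0$, and $L(t^2)=\frac59$ equals $1$ on $\mathcal R$.

Three squares give $\Delta\le2\kappa^3$, and a triple that repeats $r$ gives $\Delta=0$. By Eq.~\ref{eq:trig}, two squares and $r$ give
\[
\Delta=\tfrac92\,|d_{12}(u_1u_2-v_1v_2)|=\kappa^3\,\big|\sin\theta\,(\cos\theta+\tfrac72\cos\varphi)\big|.
\]
To maximize this, we may take $\varphi=0$ and $\theta\in[0,\frac\pi2]$. The derivative in $\theta$ is then $\kappa^3(\cos\theta+2)(2\cos\theta-\frac12)$. So the maximum occurs at $\cos\theta=\frac14$ and equals $\frac{15\sqrt{15}}{16}\kappa^3=\frac{81\sqrt3}{16}$, which exceeds $2\kappa^3$. The two squares are then $\frac38(\sqrt3\,t\pm1)^2$, and together with $r$ they sum to $3$. Lemma~3 gives the claim.

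\subsection*{Case $n=3$}

\noindent\textbf{Step 1: Determinants.} To a pair $(u,v)$, associate $f(t)=(1-t)\big(ut+v(1+t)\big)^2$ and $g(t)=f(-t)$. These are all the polynomials $(1\mp t)\ell^2$. In the basis $t^2(1-t)$, $t^2(1+t)$, $1-t^2$, $t(1-t^2)$, which has $\Delta=2$, we have the coordinates
\[
f=(u^2,\,0,\,v^2,\,v^2+2uv),\qquad g=(0,\,u^2,\,v^2,\,-v^2-2uv),\qquad 1=(\tfrac12,\,\tfrac12,\,1,\,0).
\]
Write $f_i,g_i$ for the polynomials associated with $(u_i,v_i)$. Then $\Delta(f_1,f_2,f_3,f_4)=0$, and
\begin{align}
\Delta(f_1,f_2,f_3,g_4)&=4u_4^2\,|d_{12}d_{13}d_{23}|,\label{eq:31}\\
\Delta(f_1,f_2,g_3,g_4)&=4\,\big|d_{12}d_{34}\,(s_{12}s_{34}+u_3u_4s_{12}+u_1u_2s_{34})\big|.\label{eq:22}
\end{align}
For Eq.~\ref{eq:31}, expand along the second column. For Eq.~\ref{eq:22}, expand along the first two rows. Only their minors in the first and third columns and in the first and fourth columns contribute, and these are $d_{12}s_{12}$ and $d_{12}(s_{12}+2u_1u_2)$. Their cofactors are $d_{34}(s_{34}+2u_3u_4)$ and $d_{34}s_{34}$. All other quadruples reduce to these three types by reordering and by $t\mapsto-t$. The coordinates also show that, for a constant $\sigma$,
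\begin{equation}\label{eq:sum}
f_1+f_2+g_1+g_2=\sigma\iff u_1^2+u_2^2=v_1^2+v_2^2=\sigma/2.
\end{equation}

\noindent\textbf{Step 2: Symmetrization.} Fix $\kappa\in(0,1]$, and let $\mathcal R$ consist of all $f$ and $g$ with $(u,v)=(\kappa\cos\alpha,\sin\alpha)$. The functional $L(r)=r(0)+\big(r(1)+r(-1)\big)/(2\kappa^2)$ takes the value $v^2+u^2/\kappa^2=1$ on $\mathcal R$. Put
\[
h_\kappa(\theta,\varphi)=\sin^2\theta\,\sin\varphi\,(\sin\varphi+\kappa\cos\theta+\kappa\cos\varphi),\qquad m_\kappa=\max_{[0,\pi/2]^2}h_\kappa.
\]
We claim that the maximum of $\Delta$ on $\mathcal R^4$ is $4\kappa^4m_\kappa$. Since $m_\kappa\ge h_\kappa(\frac\pi2,\frac\pi2)=1$, the value in Eq.~\ref{eq:31} is at most $4\kappa^5\le4\kappa^4m_\kappa$. With $\theta'=\alpha_4-\alpha_3$ and $\varphi'=\alpha_4+\alpha_3$, the value in Eq.~\ref{eq:22} is
\[
2\kappa^4\,|\sin\theta\sin\theta'|\;\Big|2\sin\varphi\sin\varphi'+\kappa(\sin\varphi\cos\theta'+\sin\varphi'\cos\theta)+\kappa(\sin\varphi\cos\varphi'+\sin\varphi'\cos\varphi)\Big|.
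\]
Define $\bar\theta\in[0,\frac\pi2]$ by $2\sin^2\bar\theta=\sin^2\theta+\sin^2\theta'$, so that also $2\cos^2\bar\theta=\cos^2\theta+\cos^2\theta'$. Define $\bar\varphi$ in the same way. Then $|\sin\theta\sin\theta'|\le\sin^2\bar\theta$. By Cauchy--Schwarz, the three terms of the last factor are bounded in absolute value by $2\sin^2\bar\varphi$, $2\kappa\sin\bar\varphi\cos\bar\theta$, and $2\kappa\sin\bar\varphi\cos\bar\varphi$. The value is therefore at most $4\kappa^4h_\kappa(\bar\theta,\bar\varphi)\le4\kappa^4m_\kappa$. The symmetric quadruple $(f_1,f_2,g_1,g_2)$ attains this bound when $(\theta,\varphi)$ maximizes $h_\kappa$, which proves the claim.

\medskip
\noindent\textbf{Step 3: Choice of $\kappa$.} For $\kappa\in[0,1]$, the function $h_\kappa$ vanishes where $\theta\varphi=0$. On $(0,\frac\pi2]^2$ its logarithm is strictly concave, because $\log\sin$ is strictly concave and the last factor of $h_\kappa$ is positive and concave. So $h_\kappa$ has a unique maximizer $(\theta_\kappa,\varphi_\kappa)$ in the square. This point depends continuously on $\kappa$, since the square is compact and limits of maximizers are maximizers.

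We have $\cos^2\alpha_1+\cos^2\alpha_2=1+\cos\theta\cos\varphi$. By Eq.~\ref{eq:sum}, the maximizing quadruple of Step~2 therefore has a constant positive sum if
\[
\kappa^2(1+\cos\theta_\kappa\cos\varphi_\kappa)=1-\cos\theta_\kappa\cos\varphi_\kappa.
\]
At $\kappa=0$ the left side is smaller, since $\theta_0=\varphi_0=\frac\pi2$. At $\kappa=1$ it is at least the right side. Equality thus holds for some $\kappa\in(0,1]$. By Lemma~3, Problem~3 has a global maximizer of the form $(f_1,f_2,g_1,g_2)$.

\medskip
\noindent\textbf{Step 4: The best symmetric basis.} By Eq.~\ref{eq:sum}, the feasible quadruples of this form are given by
\[
(u_1,u_2)=\tfrac1{\sqrt2}(\cos\beta,\sin\beta),\qquad(v_1,v_2)=\tfrac1{\sqrt2}(\cos\gamma,\sin\gamma),\qquad\beta,\gamma\in\R.
\]
Write $\gamma=\beta+2\xi$ and $w=|\cos\xi|$. Eq.~\ref{eq:22} gives
\begin{align*}
\Delta&=\tfrac14\sin^2(2\xi)\,\big|\sin(2\beta+2\xi)\,\big(\sin(2\beta+2\xi)+\sin2\beta\big)\big|\\
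&=w^3(1-w^2)\,\big|\cos\xi-\cos(4\beta+3\xi)\big|\;\le\;w^3(1-w)(1+w)^2,
\end{align*}
with equality when $\xi=\arccos w$ and $4\beta+3\xi=\pi$. The last polynomial has derivative $w^2(1+w)(3+w-6w^2)$, so its maximum on $[0,1]$ is at $w=(1+\sqrt{73})/12=\omega$. The resulting $\beta$ and $\gamma$ are those of Theorem~3.\done

\end{document}
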